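# Finding Distributions that Differ with Several Quantiles: The Cost in False Discovery Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the comparison of many groups with one shared reference sample. Lee, Dobriban and Tchetgen Tchetgen showed that the Benjamini–Hochberg procedure controls the false discovery rate (FDR) when each group is tested through a single sample quantile. We determine how this guarantee degrades when each group may use any one-sided, monotone rank test based on $d$ sample quantiles. We assume independent i.i.d. samples and a continuous reference distribution, and take the worst case over sample sizes, number of groups, distributions and tests.

If all groups share their size and quantile ranks, the worst-case FDR at level $\alpha$ is $\alpha(\log(1/\alpha))^{d-1+o(1)}$ as $\alpha\to0$ with $d$ fixed. At every level, it is at least the probability that a product of $d$ independent uniform variables falls below $\alpha$. If the ranks may vary freely across groups, the worst case equals one already for $d=2$. We also show that the FDR of the two-quantile $p$-value proposed by those authors can exceed $\alpha$, but never $2\alpha$.

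## 1 Introduction

We study the task of selecting, among $K$ comparison distributions $P^{(1)},\dots,P^{(K)}$, those that differ from a reference distribution $P$. The null hypotheses are $H_k:P^{(k)}=P$. All tests reuse one reference sample, so their $p$-values are dependent.

Lee, Dobriban and Tchetgen Tchetgen (2025) showed that this dependence is harmless for *batch conformal $p$-values*, which rank one sample quantile of each group among the reference observations. The Benjamini–Hochberg (BH) procedure then controls the FDR, even if each group has its own size and its own quantile.

A single quantile can miss a shift elsewhere in the distribution. For this reason, their Appendix B develops tests based on several quantiles, but proves validity only for one comparison. We ask how much of the multiple testing guarantee survives with several quantiles. Our results, under the sampling assumptions of Section 1.2, are as follows.

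**Each additional quantile costs a logarithm.** We construct exact, monotone rank tests based on $d$ quantiles for which, in the limit, the FDR is at least

$$\Psi_d(\alpha)=\alpha\sum_{j=0}^{d-1}\frac{\log^j(1/\alpha)}{j!}.$$

All nulls are true in this example, and all groups have the same size and use the same test. At $\alpha=0.05$, the bound exceeds $0.199$ for two quantiles, $0.424$ for three, and $0.996$ for nine.

**The exponent is sharp.** For groups with a common size and common ranks, we prove a matching upper bound up to a power of $\log\log(1/\alpha)$. It holds for all sample sizes, any number of groups, and arbitrary alternatives.

**Group-specific ranks destroy the guarantee.** If groups may choose their own ranks, two quantiles suffice to bring the FDR arbitrarily close to one, at every level.

**The existing two-quantile $p$-value.** For the specific test of Lee et al., BH can fail at every level, and halving the level restores control.

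### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $N=n+1$. Vectors are ordered coordinatewise. A set $A$ is a *down-set* if $r\in A$ and $r'\le r$ imply $r'\in A$. For distributions, $Q\succeq Q'$ denotes stochastic dominance. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$ in the upper-bound proof, depend only on $d$ and may change between occurrences.

### 1.2 Problem setup

A score function fixed in advance maps observations to real numbers, and we work directly with the scores. We observe $n$ i.i.d. reference scores from a continuous distribution $P$. Group $k$ consists of $n_k$ i.i.d. scores from $P^{(k)}$. All samples are independent.

The *design* of a group consists of its size $m$ and ranks $1\le\eta_1<\dots<\eta_d\le m$. Define $R=(R_1,\dots,R_d)$ by

$$R_j=1+\#\{\text{reference scores above the }\eta_j\text{-th largest score of the group}\}.$$

Small values of $R_j$ indicate an upward shift. The null law of $R$ does not depend on $P$.

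**Definition 1.** A *monotone $d$-quantile $p$-value* is $p=g(R)$, where $g:[N]^d\to[0,1]$ is nondecreasing and $\mathbb P(g(R)\le t)\le t$ for all $t\ge0$ under the null.

For example, one can combine $d$ batch conformal $p$-values by any monotone rule and calibrate the result by permutation.

### 1.3 Related work

BH controls the FDR under independence (Benjamini and Hochberg, 1995) and under positive regression dependence (Benjamini and Yekutieli, 2001). Bates et al. (2023) established the latter property for conformal $p$-values. Lee et al. (2025), the closest work to ours, extended it to one quantile of a batch. Fithian and Lei (2022) handle general permutation tests with a shared control by recalibrating the rejection thresholds. Our subject is the unmodified procedure.

Several recent papers quantify failures of BH. Dobriban (2026) gave a counterexample for two-sided Gaussian tests. Lei (2026) found the worst-case order $\alpha\sqrt{\log(1/\alpha)}$ in Gaussian one-factor models. Wei (2026) showed that any fixed number of factors gives the same order, and that Gaussian nulls never give more than $O(\alpha\log(1/\alpha))$. Su (2018) had obtained that order under positive regression dependence among the nulls. In our problem the exponent grows with $d$, and for $d\ge3$ it exceeds all of these.

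Li and Zhang (2026) determine the worst case over all conditionally i.i.d. null $p$-values, and give a parametric common-control counterexample. Lim (2026) gives counterexamples for weighted conformal $p$-values. Neither covers the rank tests studied here.

Our lower bound uses a known device: condition on the shared randomness, let $K\to\infty$, and maximize a likelihood ratio (Finner, Dickhaus and Roters, 2007; Lei, 2026). The new step is to obtain $d$ asymptotically independent Brownian likelihood ratios from one reference sample, within one monotone test.

## 2 Theoretical results

### 2.1 Review of existing guarantees

BH at level $\alpha\in(0,1)$ rejects the $k^*$ smallest $p$-values, where $k^*$ is the largest $k$ with $p_{(k)}\le\alpha k/K$, or zero if there is none. The FDR is the expected fraction of rejections that are true nulls, with $0/0=0$.

For $d=1$, taking $g$ to be the null distribution function of $R_1$ gives the batch conformal $p$-value. Theorem 1 of Lee et al. (2025) then bounds the FDR by $\alpha K_0/K$, where $K_0$ is the number of true nulls.

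For $d\ge2$, the general bound $\alpha\sum_{k\le K}1/k$ of Benjamini and Yekutieli (2001) applies. We know of no earlier nontrivial bound for this class that is uniform in $K$.

### 2.2 Main result: the cost of several quantiles

Let $\mathcal F_{d,J}(\alpha)$ be the supremum of the FDR of BH when every group uses a monotone $p$-value with at most $d$ quantiles, and at most $J$ distinct designs occur. The supremum is over $n$, $K$, the distributions, the designs and the functions $g$. Different groups may use different functions $g$.

**Theorem 1 (Main result: worst-case false discovery rate).** *For each $d\ge1$ there is a constant $C_d$ such that, for all $J\ge1$ and $\alpha\in(0,1)$, with $L=\log(J/\alpha)$,*

$$1-\{1-\Psi_d(\alpha/J)\}^J\ \le\ \mathcal F_{d,J}(\alpha)\ \le\ C_d\,\alpha\,(1+L)^{d-1}\{\log(3+L)\}^{C_d}.$$

*The lower bound holds even if all nulls are true, all groups have the same size, and all groups with the same design use the same exact permutation test.*

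The left side is at least $c\min\{1,\alpha(1+L)^{d-1}\}$. Together with the trivial bound $\mathcal F_{d,J}\le1$, this determines the worst case up to a power of $\log(3+L)$, uniformly in $J$ and $\alpha$.

**Corollary 1.** *For fixed $d$,*

$$\mathcal F_{d,1}(\alpha)=\alpha\{\log(1/\alpha)\}^{d-1+o(1)}\quad\text{as }\alpha\to0.$$

*For every $d\ge2$ and $\alpha\in(0,1)$, we have $\sup_J\mathcal F_{d,J}(\alpha)=1$.*

Thus, with a common design, a correction to the level that depends only on $d$ and $\alpha$ restores FDR control. With unrestricted designs and $d\ge2$, no such correction exists.

**Remark 1.** The lower bound uses specially constructed tests, widely separated ranks, a reference sample much larger than the groups, and very large $K$. It limits what can be guaranteed for the whole class. It does not predict the FDR of a particular test at moderate sample sizes.

The proofs are in Appendix A. For the lower bound, each quantile contributes a likelihood ratio that converges to $\exp\{W(u)-u/2\}$, where $W$ is a Brownian motion. We place different threshold vectors at widely separated significance levels. BH, by searching over levels, then maximizes all $d$ ratios separately.

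For the upper bound, we divide the relevant rank vectors into roughly $L^d$ cells. Within a cell, one likelihood ratio controls every monotone rejection region. The cells form roughly $L^{d-1}$ chains, and each chain behaves like a one-quantile test.

### 2.3 Special case: the two-quantile batch conformal $p$-value

Fix $i_1<i_2$ in $[m]$. Let $M_j$ be the number of reference scores below the $i_j$-th smallest score of a group. The $p$-value in Appendix B of Lee et al. (2025) is the exact null upper-tail probability of

$$T=\max_{j=1,2}\{M_j-\operatorname{round}(i_jn/m)\}.\tag{1}$$

Its rejection regions are unions of two one-quantile regions, which limits the possible inflation.

**Theorem 2.** *In the setting of Section 1.2, BH applied to the $p$-values from (1) has FDR at most $2\alpha K_0/K$, for arbitrary group-specific designs. For every $\alpha\in(0,1)$, there are $n$, $K$ and a common design for which the FDR under the global null exceeds $\alpha$.*

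## 3 Discussion

The restriction to one quantile in the theorem of Lee et al. (2025) is essential for a guarantee that covers all monotone tests. Under a common design, each further quantile multiplies the worst-case FDR by about $\log(1/\alpha)$.

Some questions remain. We have not removed the iterated logarithm from the upper bound, and its constants are not suitable for practical calibration. We do not know whether the factor two in Theorem 2 is sharp. It would also be useful to find the worst case when the quantile levels are fixed, for instance at the quartiles.

## A Proofs of theorems

### A.1 Supporting lemmas

Write the reference scores as $F^{-1}(1-X_i)$, where $F$ is the distribution function of $P$ and the $X_i$ are i.i.d. uniform. Represent a null group in the same way by $Y_1,\dots,Y_m$. Let $X$ denote the vector of reference order statistics, with $X_{(0)}=0$ and $X_{(N)}=1$. Set

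$$R^{(l)}=\min\{i:X_{(i)}>Y_{(l)}\},\qquad \theta(i)=\#\{l:Y_l<X_{(i)}\},$$

so that $R_j=R^{(\eta_j)}$. For $A\subset[N]^d$, write

$$\mu_X(A)=\mathbb P(R\in A\mid X),\qquad \nu(A)=\mathbb P(R\in A).$$

The first lemma extends the coupling lemma of Lee et al. (2025), which conditions on a single rank.

**Lemma 1.** *Consider events $\{a_l\le R^{(l)}\le b_l\text{ for all }l\}$ of positive probability. As the limits $a_l,b_l$ increase, the conditional law of $(R^{(l)})_l$ increases stochastically, and that of $X$ decreases stochastically.*

*Proof.* Holley's inequality states that probability mass functions on a finite distributive lattice with $\pi(\omega\wedge\omega')\pi'(\omega\vee\omega')\ge\pi(\omega)\pi'(\omega')$ satisfy $\pi'\succeq\pi$ (Holley, 1974; Ahlswede and Daykin, 1978).

The rank vector is uniform on the lattice of nondecreasing sequences in $[N]^m$. If $\omega$ obeys the smaller limits and $\omega'$ the larger ones, then so do $\omega\wedge\omega'$ and $\omega\vee\omega'$, respectively. This proves the first claim. For the second, $X_{(i)}$ is the pooled order statistic of rank $i+\theta(i)$. This rank decreases in $(R^{(l)})_l$, and the pooled order statistics are independent of the ranks. ∎

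The next lemma is the telescoping argument of Benjamini and Yekutieli (2001).

**Lemma 2.** *If $Q_1\succeq Q_2\succeq\cdots$ and $U(X)$ is integer-valued and nondecreasing, then $\sum_uQ_u(U=u)\le1$.*

*Proof.* We have $Q_u(U=u)\le Q_u(U\ge u)-Q_{u+1}(U\ge u+1)$. Sum over $u$, repeating the last law if the sequence is finite. ∎

**Lemma 3.** *Let $U_j$ be the probability integral transform of $Y_{(\eta_j)}$. For every down-set $\mathcal D\subset[0,1]^d$ and $b\ge1$, we have $\mathbb P(U/b\in\mathcal D)\le b^d\,\mathbb P(U\in\mathcal D)$.*

*Proof.* Given one uniform order statistic, the others are stochastically increasing in its value. Hence $\varphi(u,v)=\mathbb P((u,U_{-j})\in\mathcal D\mid U_j=v)$ is nonincreasing in $v$, and

$$\int_0^1\varphi(u/b,u)\,du\le\int_0^1\varphi(u/b,u/b)\,du\le b\,\mathbb P(U\in\mathcal D).$$

Apply this to one coordinate at a time. ∎

**Lemma 4.** *Fix $n$ and $J$ tests, and assign $K/J$ null groups to each test. Consider finitely many pairs $(A,t)$ with $t>0$, each satisfying $A\subset\{g\le t\}$ for one of the tests. Then*

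$$\liminf_{K\to\infty}\mathrm{FDR}\ge\mathbb P\{\mu_X(A)>Jt/\alpha\text{ for some pair}\}.$$

*Proof.* Condition on an $X$ in this event. By the law of large numbers, eventually more than $Kt/\alpha$ of the $p$-values are at most $t$. BH then makes a rejection, and every rejection is false. Fatou's lemma concludes the proof. ∎

We also use the representation $\log X_{(r)}=-\sum_{i=r}^nE_i/i$, with independent standard exponentials $E_i$ (Rényi, 1953). For $V=\sum_ic_i(1-E_i)$ with $c_i\ge0$,

$$0\le\log\mathbb Ee^V=\sum_i\{c_i-\log(1+c_i)\}\le\operatorname{Var}(V)/2.\tag{2}$$

By Lyapunov's theorem, finitely many such sums are jointly asymptotically normal if their covariances converge and their largest coefficients tend to zero.

### A.2 Proof of the lower bound in Theorem 1

**The designs.** Fix a finite set $\mathcal U\subset(0,\infty)$, and let the integer $b$ tend to infinity. Divide the numbers $b^{3^l}$, $l\in[dJ]$, into $J$ consecutive blocks of size $d$. A block $a_1<\dots<a_d$ defines a design with $\eta_j=a_1+\dots+a_j$. All designs have $m=b^{3^{dJ+1}}$, and $n=m^3$.

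Fix one design. For $u\in\mathcal U^d$, put

$$r_j=\lceil a_j^2/u_j\rceil,\qquad w_j=X_{(r_j)},\qquad O(u)=\{r':r'\le r\}.$$

Let $w_0=0$ and $M=m!/\{a_1!\cdots a_d!\,(m-\eta_d)!\}$. Then, for large $b$,

$$M(1-w_d)^m\prod_j(w_j-w_{j-1})^{a_j}\le\mu_X(O(u))\le M\prod_jw_j^{a_j}.$$

The lower bound places exactly $a_j$ points in each $(w_{j-1},w_j)$. The upper bound is a union bound over disjoint sets of $a_j$ points below $w_j$. Their ratio tends to one in probability, because $mw_d\to0$ and $a_jw_{j-1}/w_j=O_P(a_{j-1}^2/a_j)\to0$.

**The Brownian limit.** Define

$$t(u)=M\,\mathbb E\prod_jw_j^{a_j}\ge\nu(O(u)),\qquad W_j^b(u_j)=a_j\sum_{i=r_j}^n\frac{1-E_i}{i}.$$

The covariance of $W_j^b(v)$ and $W_j^b(v')$ tends to $\min(v,v')$. Processes built from two different numbers $a<a'$ have covariance $O(a/a')\to0$, also across designs. All coefficients tend to zero. On $\mathcal U$, the $dJ$ processes therefore converge to independent standard Brownian motions. By (2),

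$$\log\frac{\mu_X(O(u))}{t(u)}\ge\sum_{j=1}^d\{W_j^b(u_j)-u_j/2\}+o_P(1).\tag{3}$$

**The test.** Again by (2), $\log t(u)=\kappa_b-\sum_ja_j\log u_j+O(1)$, where $\kappa_b$ does not depend on $u$. Thus $t(u)/t(u')$ tends to zero or infinity whenever $u\ne u'$.

Let $S(r)=\min\{t(u):r\in O(u)\}$, with $\min\emptyset=\infty$. Define the exact permutation $p$-value

$$g(r)=\nu\{r':S(r')\le S(r)\}.$$

It is nondecreasing, and on $O(u)$ it satisfies

$$g\le\sum_{u':\,t(u')\le t(u)}t(u')=(1+o(1))\,t(u).$$

Lemma 4 and (3) now give

$$\mathcal F_{d,J}(\alpha)\ge\mathbb P\Big(\max_{\iota\in[J]}\sum_{j=1}^d\max_{v\in\mathcal U}\{W_{\iota j}(v)-v/2\}>\log(J/\alpha)\Big).$$

Let $\mathcal U$ increase to a dense subset of $(0,\infty)$. The variable $\sup_{v>0}\{W(v)-v/2\}$ is standard exponential. A sum of $d$ independent copies exceeds $\log(J/\alpha)$ with probability $\Psi_d(\alpha/J)$. Independence across designs gives the claim. ∎

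### A.3 Proof of the upper bound in Theorem 1

We reduce the bound to a statement about one null group.

**Proposition 1.** *Fix $n$, a design with $d$ ranks, and $L\ge3$. There is an event $\mathcal G$, determined by $X$, with $\mathbb P(\mathcal G^c)\le Ce^{-L}$ and the following property. For every increasing family of down-sets $A_t$ with $\nu(A_t)\le t$, and every positive, finitely valued, nondecreasing $\tau(X)$,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mu_X(A_\tau)/\tau\big]\le CL^{d-1}(\log L)^C.\tag{4}$$

To deduce the theorem, let $\tau_k$ be $\alpha/K$ times the number of BH rejections after $p_k$ is set to zero. The false discovery proportion equals

$$\frac\alpha K\sum_{k\text{ null}}\frac{\mathbf 1\{p_k\le\tau_k\}}{\tau_k}.\tag{5}$$

Given the other comparison groups, $\tau_k$ is a nondecreasing function of $X$. Apply the proposition to each design, with $A_t=\{g\le t\}$ and $L=3+\log(J/\alpha)$. The exceptional events have total probability at most $C\alpha$, and the false discovery proportion is at most one on them. On their complement, (4) bounds each term of (5).

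We now prepare the proof of the proposition. Put $\sigma=(m+1)/N$, and define

$$\rho(y)=\frac{y(N-y)}N,\qquad z(y)=\log\frac y{N-y},\qquad D_j(i)=\frac{\eta_j-\sigma i}{\max(1,\sigma)}.$$

Set $(r_0,\eta_0)=(0,0)$ and $(r_{d+1},\eta_{d+1})=(N,m+1)$. Call $r$ *concave* if, for every $j\in[d]$,

$$r_j<\bar r_j:=r_{j-1}+\frac{\eta_j-\eta_{j-1}}{\eta_{j+1}-\eta_{j-1}}(r_{j+1}-r_{j-1}).$$

In that case $0<r_1<\dots<r_d<N$, the polygon through the points $(r_j,\eta_j)$ is concave, and $D_j(r_j)>0$. Define the intervals

$$I_j(\Lambda)=\big\{i\in[n]:0<D_j(i)\le\sqrt{\Lambda\rho(i)}+\Lambda\big\}.$$

Let $\mathcal K(\Lambda)$ be the set of concave vectors in $\prod_jI_j(\Lambda)$.

**Lemma 5 (Cell decomposition).** *Let $\Lambda$ be sufficiently large in terms of $d$, and let $(\log\Lambda)^2\le\lambda\le\Lambda$. There is an event $\mathcal R(\Lambda,\lambda)$, determined by $X$, and a family of at most $\Lambda^C$ boxes, called cells, that covers $\mathcal K(\Lambda)$. Each cell $B$ has a law $Q_B$ for $X$, with density $\ell_B$ relative to $\mathbb P$, such that:*

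*(a) On $\mathcal R(\Lambda,\lambda)$, we have $\mu_X(A\cap B)\le C\nu(A)\ell_B(X)$ for every down-set $A$.*

*(b) The cells split into at most $C(\Lambda\lambda^C)^{d-1}$ chains $B_1,B_2,\dots$, in which every point of $B_u$ is below every point of $B_{u+1}$, and $Q_{B_u}\succeq Q_{B_{u+1}}$.*

*(c) The event $\mathcal R(\Lambda,\lambda)$ fails with probability at most $\Lambda^Ce^{-\lambda}$. This holds under $\mathbb P$, and under every $Q_B$ from any admissible pair $(\Lambda,\lambda')$.*

*(d) If $B$ meets $\mathcal K(\Lambda)\setminus\mathcal K(\Lambda/2)$, there is an event $\mathcal S_B$, determined by $X$, with $\mathbb P(\mathcal S_B^c)+Q_B(\mathcal S_B)\le Ce^{-c\Lambda}$.*

The lemma is proved in Section A.4.

*Proof of Proposition 1.* We use induction on $d$. With no ranks, $\mu_X=\nu$ and the left side of (4) is at most one.

**Nonconcave vectors.** We claim that

$$\mathbb P(R_j\le\lceil\bar r_j\rceil\mid R_{-j}=r_{-j})\ge e^{-2}.\tag{6}$$

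Between the two neighboring quantiles, the reference and comparison points are in uniformly random order. The event in (6) therefore compares two independent uniform order statistics. It says that one with mean $v=(\eta_j-\eta_{j-1})/(\eta_{j+1}-\eta_{j-1})$ lies below another with mean at least $v$, or below the right endpoint. A log-concave variable falls on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007). This proves (6).

Let $A_t^j$ consist of those $r_{-j}$ that belong to $A_t$ after inserting $\lceil\bar r_j\rceil$. These are increasing down-sets, with null probability at most $e^2t$ by (6). Every nonconcave $r\in A_t$ has $r_{-j}\in A_t^j$ for some $j$. The induction hypothesis thus bounds the contribution of nonconcave vectors to (4).

**The good event.** Let $\Lambda_u=2^uC_1L$ for $u\ge0$, with $C_1$ large. Let $\mathcal G$ be the intersection of:

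- the events from the induction hypothesis;
- all events $\mathcal R(\Lambda_u,\Lambda_u)$, $u\ge0$;
- all events $\mathcal S_B$ from (d) for the pairs $(\Lambda_u,\Lambda_u)$, $u\ge1$.

Then $\mathbb P(\mathcal G^c)\le Ce^{-L}+\sum_u\Lambda_u^Ce^{-c\Lambda_u}\le Ce^{-L}$.

**Negligible contributions.** By (a) and (d), the vectors in $\mathcal K(\Lambda_u)\setminus\mathcal K(\Lambda_{u-1})$ contribute at most

$$C\sum_BQ_B(\mathcal S_B)\le\Lambda_u^Ce^{-c\Lambda_u}$$

to (4). The sum over $u\ge1$ is bounded.

It remains to treat $\mathcal K(\Lambda_0)$. Put $\lambda=(\log\Lambda_0)^2$ and $\mathcal R=\mathcal R(\Lambda_0,\lambda)$. On $\mathcal G\setminus\mathcal R$, use the cells of the pair $(\Lambda_0,\Lambda_0)$. By (a) and (c), their contribution is at most $C\sum_BQ_B(\mathcal R^c)\le\Lambda_0^Ce^{-\lambda}\le C$.

**Chains.** On $\mathcal R$, use the cells of the pair $(\Lambda_0,\lambda)$, and fix one chain. Let $U(X)$ be the last index $u$ such that $A_\tau$ meets $B_u$, or zero if there is none. This is nondecreasing in $X$. When $U=u\ge1$, the down-set $A_\tau$ contains $B_{<u}=B_1\cup\dots\cup B_{u-1}$. Hence

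$$\frac{\mu_X(A_\tau\cap\bigcup_vB_v)}\tau\le\frac{\mu_X(B_{<u})}{\nu(B_{<u})}+C\ell_{B_u}(X),$$

where $0/0=0$.

The first term is the density of the law of $X$ given $R\in B_{<u}$. These laws decrease stochastically in $u$, since by Lemma 1 each added box gives a law below all the earlier ones. Applying Lemma 2 to both terms shows that the chain contributes at most $C$. By (b), the number of chains is at most $CL^{d-1}(\log L)^C$. ∎

### A.4 Proof of Lemma 5

We may assume that all intervals $I_j=I_j(\Lambda)$ are nonempty. Rescale by setting

$$x_i=NX_{(i)},\qquad Z_i=x_i-i,\qquad y_j=NY_{(\eta_j)}.$$

Each partition of $I_j$ below is also cut at the endpoints of $I_j(\Lambda/2)$.

#### The case $\sigma\ge1$

Let $\mathcal R$ be the whole space. If $i\in I_j$ and $\rho(i)\ge16\Lambda$, then $D_j(i)+\sqrt{\rho(i)}\le\rho(i)/2$. On $|x-i|\le\rho(i)/2$, the Beta density of $x_i$ is at least $c\rho(i)^{-1/2}\exp\{-C(x-i)^2/\rho(i)\}$. Since $y_j$ has mean $i+D_j(i)$,

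$$\mathbb P(R_j\le i)\ge e^{-1}\,\mathbb P(x_i>i+D_j(i))\ge e^{-C\Lambda}.$$

Partition these indices into $O(\Lambda)$ intervals on which $\mathbb P(R_j\le i)$ varies by a factor of at most $e$. Make the other $O(\Lambda)$ indices singletons. The cells are the product boxes. Let $Q_B$ be the law of $X$ given $R\le r^+$, where $r^+$ is the top corner of $B$.

By Lemma 1, $\mathbb P(R_{-j}\le r_{-j}\mid R_j\le i)$ is nonincreasing in $i$. Changing one coordinate at a time gives $\mathbb P(R\le r^+)\le e^d\,\mathbb P(R\le r)$ for $r\in B$. If $A$ meets $B$, it follows that

$$\mu_X(A\cap B)\le\ell_B(X)\,\mathbb P(R\le r^+)\le e^d\ell_B(X)\nu(A).$$

This is (a). A product grid with at most $T$ intervals per coordinate is covered by $dT^{d-1}$ lines in direction $(1,\dots,1)$. With Lemma 1, this gives (b). Part (c) is trivial, and (d) is proved in Step 5 below.

#### The case $\sigma<1$

**Step 1: cells and their laws.** Define

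$$q_j(i)=\frac{\eta_j\sqrt{\rho(i)}}i=\frac{\eta_j}{\sqrt N}e^{-z(i)/2}.$$

Call $i\in I_j$ *quiet* if $q_j(i)\le\Lambda^{-2}$. The quiet indices form a final segment of $I_j$. Direct calculation gives

$$D_j(i)/\sqrt{\rho(i)}=q_j(i)\{1-e^{z(i)-z(\eta_j/\sigma)}\}.$$

The left side is at most $3\Lambda$ on $I_j$. Thus $q_j(i)\le5\Lambda$ unless $z(i)$ is within one of $z(\eta_j/\sigma)$. The nonquiet indices therefore span a range of length $O(\log\Lambda)$ on the $z$ scale.

Let $h$ range over the values $\Lambda\lambda^{2l}$, $l\in[2d]$. Say that $r\in\mathcal K(\Lambda)$ is *$h$-separated* if:

- no nonquiet coordinate has $\rho(r_j)\in(h,\lambda^2h)$;
- no two consecutive nonquiet coordinates have $z$-distance in $(1/(\lambda h),\lambda/h)$.

These conditions concern at most $2d-1$ numbers, and each number excludes at most one $h$. So every $r$ is $h$-separated for some $h$.

Fix $h$. Call a nonquiet index *bulk* if $\rho(i)\ge\lambda^2h$, and *edge* otherwise. For bulk indices, put

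$$\beta=\sqrt{h/\rho(i)}\le\frac1\lambda,\qquad W=\frac1{\lambda\beta^2},\qquad w=\frac1{\beta(\sigma+\lambda\beta)}.$$

Note that $w\le W$, $1/\beta\le W$ and $D_j(i)/\rho(i)\le\beta$.

Partition $I_j$ into the quiet segment, edge singletons, and bulk intervals whose diameter is at most $w$ at each of their points. In a bulk range of $z$-length one, $\rho$ is constant up to a factor $e$. Since $0<D_j\le2\sqrt{\Lambda\rho}$, this range has $O(\min\{\rho,\sqrt{\Lambda\rho}/\sigma\})$ indices. It therefore needs $O(\lambda h)$ intervals. In total, $T\le\Lambda\lambda^C$ intervals suffice.

The cells are the product boxes that contain an $h$-separated vector, over all $h$. Fix such a vector $r^0$ in each cell $B$. Join consecutive bulk coordinates of $r^0$ when their $z$-distance is at most $1/(\lambda h)$. This forms *clusters* of diameter $O(W)$, within which the values of $\beta$ are comparable. The first coordinate of a cluster is its *anchor*. Edge coordinates and anchors together are called *knots*.

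Let $Q_B$ be the law of $X$ given

$$E_B=\{R_j=r_j^0\text{ for edge }j\}\cap\{\theta(r_j^0)=\eta_j\text{ for anchors }j\}.$$

The anchor condition reads $R^{(\eta_j)}\le r_j^0<R^{(\eta_j+1)}$, with the second inequality omitted if $\eta_j=m$. So Lemma 1 applies to these events. Split each diagonal line of each grid according to which coordinates are edges and which are anchors. This proves (b).

We repeatedly use the following fact. If $D$ is concave on $[0,N]$ and vanishes at both ends, then

$$|D(i')-D(i)|\le|i'-i|\,D(i)/\rho(i).\tag{7}$$

In particular, every chord of the polygon of $r^0$ that ends at a bulk coordinate has slope within $\beta$ of $\sigma$.

**Step 2: the regular event.** For a large constant $C_0$, let $\mathcal R$ be the event that

$$|Z_i|\le C_0\{\Lambda+|z(i)-z(\min I_j)|\}\sqrt{\rho(i)}\qquad(i\in[n],\ j\in[d]),\tag{8}$$

and that, for every $h$, every bulk index $i_0$ and each $b\in\{\beta(i_0),\lambda\beta(i_0)\}$,

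$$|Z_i-Z_{i_0}|\le C_0\{\lambda/b+b|i-i_0|\}\qquad(0\le i\le N).\tag{9}$$

To prove (c), fix one of the laws in its statement, viewing $\mathbb P$ as the case with no knots. Let $p(\cdot)$ be the polygon through $(0,0)$, the knots $(r_j^0,\eta_j)$, and $(N,m+1)$. Put $D(i)=p(i)-\sigma i$. The bound $D\le\sqrt{\Lambda\rho}+\Lambda$ holds at the knots, and hence everywhere because its right side is concave. By (7), the slopes of $p$ are at most three on $\mathcal M=\{i:\rho(i)\ge\Lambda\}$.

We use two forms of Bernstein's inequality, each valid for $t\ge1$ except with probability $2e^{-t}$:

- a binomial variable with variance $v$ is within $C(\sqrt{vt}+t)$ of its mean;
- the $k$-th of $k'-1$ uniform order statistics, multiplied by $k'$, is within $C(\sqrt{\min(k,k'-k)\,t}+t)$ of $k$.

Between consecutive knots, the two samples are in uniformly random order. An increment of $\theta$ there is binomial with a Beta success probability. On segments of slope at most three, its mean is within $O(1)$ of the increment of $p$. Also, $x_i/N$ is the pooled order statistic of rank $i+\theta(i)$, and the pooled order statistics are independent of $\theta$.

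Apply the two inequalities to the Beta variable, the binomial, and the pooled order statistics in turn. With $V_i=Z_i-D(i)N/(N+m)$ and $i,i'\in\mathcal M$, each of the bounds

$$|V_i-V_{i'}|\le C(\sqrt{|i-i'|t}+t),\qquad |V_i|\le C(\sqrt{\rho(i)t}+t)\tag{10}$$

fails with probability at most $Ce^{-t}$.

With the same failure probability, $V$ oscillates by at most $C(\sqrt{kt}+t)$ on any given window of $k$ indices in $\mathcal M$. To see this, bisect the window repeatedly and use (10) with $t+2s$ on the blocks of generation $s$. Stop when their length is at most $t+2s$. Inside the last blocks, monotonicity of $x_i$ controls the oscillation.

Outside $\mathcal M$, monotonicity and (10) at the ends of $\mathcal M$ give $|Z_i|\le C\Lambda$, except with probability $Ce^{-\Lambda}$. This bound is automatic if $\mathcal M$ is empty.

For (8), apply these estimates on each range of $z$-length one. Take $t$ equal to $\Lambda$ plus the distance of the range from $z(\min I_j)$. The failure probabilities sum to $Ce^{-\Lambda}$.

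For (9), cover the bulk indices by at most $\Lambda^C$ centers with spacing of order $\lambda/b^2$. Around each center, use windows of length $k\asymp2^u\lambda/b^2$ with $t=2^u\lambda$, for $u\ge0$. Since $b\le1$, the oscillation of $V$ is at most $Cbk$. The drift is bounded by (7). For $i\notin\mathcal M$, the additional term $C\Lambda$ is at most $Cb|i-i_0|$. A union bound proves (c).

**Step 3: factorization of the density.** Fix a cell $B$ and $X\in\mathcal R$. For bulk $j$, let $[j]$ be the value of $r^0$ at the anchor of its cluster, and put $\zeta_j=y_j-Z_{[j]}$. If $R=r\in B$, then (9) with $b=\lambda\beta$ gives

$$|Z_{r_j}-Z_{[j]}|\le C/\beta,\qquad |\zeta_j-r_j|\le C/\beta,\qquad |\zeta_j-r_j^0|\le w+C/\beta.\tag{11}$$

The edge coordinates $y_E$ lie in the box $\mathcal B(X)=\prod_{j\text{ edge}}(x_{r_j^0-1},x_{r_j^0})$.

The joint density $f$ of the nonquiet coordinates is proportional to a product over the gaps between them, including the gaps to $0$ and $N$. A gap whose endpoint ranks $\eta$ differ by $a$ contributes its length to the power $a-1$.

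Similarly, $\ell_B(X)$ is proportional to $\int_{\mathcal B(X)}\Phi(X,y_E)\,dy_E$. Here $\Phi$ is a product over the gaps between knots, with edge knots at $y_j$ and anchors at $x_{r_j^0}$. A gap with rank difference $\tilde a$ contributes its length to the power $\tilde a$ or $\tilde a-1$.

We claim that, for $y_E\in\mathcal B(X)$ and increasing $\zeta$ satisfying the last bound in (11),

$$f\asymp f_0(\zeta)\,\Phi(X,y_E),\tag{12}$$

where $f_0$ depends on neither $X$ nor $y_E$.

Gaps with no bulk endpoint give identical factors in $f$ and $\Phi$. Gaps inside a cluster depend only on $\zeta$. Every other gap of $f$ corresponds to one gap of $\Phi$. Write their lengths as $k+\Delta$ and $\tilde k+\Delta$, where:

- $k$ is the difference of the $\zeta$ values, taking $\zeta=r^0$ at edges and boundaries;
- $\tilde k$ is the difference of the $r^0$ values at the two ends of the gap of $\Phi$;
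- $\Delta$ is the difference of the offsets $y-\zeta$.

For either bulk end of the gap, separation gives $\tilde k\ge c\lambda/\beta^2$. Hence (9) with $b=\beta$ gives $|\Delta|/\tilde k\le C\beta$ for the $\beta$ of either bulk end.

Let $S=\tilde a/\tilde k$. Below, sums run over the bulk ends. The cluster diameters, (7) and (11) give

$$|k-\tilde k|\le C\sum W,\qquad |a-Sk|\le C\sum\{\beta W+(\sigma+\beta)(w+1/\beta)\}\le C\sum\frac1\beta.$$

In particular, $k/\tilde k=1+O(\lambda^{-2})$. The derivative of $k\log(1+\Delta/k)$ with respect to $k$ is $O(\Delta^2/k^2)$, and $S\le2$. Therefore

$$\Big|a\log\Big(1+\frac\Delta k\Big)-\tilde a\log\Big(1+\frac\Delta{\tilde k}\Big)\Big|\le C|a-Sk|\frac{|\Delta|}{\tilde k}+C|k-\tilde k|\frac{\Delta^2}{\tilde k^2}\le C.$$

Changing either exponent by one costs only a constant. This proves (12).

**Step 4: comparing two reference samples.** Let $X,X'\in\mathcal R$, and suppose that $y$ has rank vector $r\in A\cap B$ relative to $X$. Construct $y'$ as follows:

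- choose any $y'_E\in\mathcal B(X')$;
- for bulk $j$, set $y'_j=\zeta_j+Z'_{[j]}$;
- keep the relative position of each quiet coordinate between its neighboring nonquiet coordinates or boundaries.

The gap estimates of Step 3 show that $y'$ is increasing and lies in $(0,N)^d$. With $G_j$ the distribution function of $y_j$, we claim that

$$G_j(y'_j)\le C\,G_j(x'_{r_j})\qquad(j\in[d]).\tag{13}$$

For edge coordinates this is immediate.

For bulk coordinates, (11) gives $y'_j\le x'_{r_j}+C/\beta$. Taking $i\in\{0,N\}$ in (9) gives $|x'_{r_j}-r_j|\le C\beta\rho(r_j)$. Thus, for $v$ within $C/\beta$ of $x'_{r_j}$,

$$\frac d{dv}\log G_j'(v)\le\frac{\eta_j-\sigma v+1}{\rho(v)}\le C\beta.$$

The mass of $[x'_{r_j},x'_{r_j}+C/\beta]$ is therefore at most a constant times that of $[x'_{r_j}-1/\beta,x'_{r_j}]$. This gives (13).

For quiet coordinates, let $\psi(v)=\Lambda(\sqrt{\rho(v)}+\Lambda)$. By (8), every nonquiet coordinate satisfies $|y'_i-y_i|\le C\Lambda\sqrt{\rho(r_i)}\le C\psi(y_i)$. Since $\psi$ is concave, linear interpolation gives $|y'_j-y_j|\le C\psi(y_j)$ for quiet $j$ too.

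Let $i_*$ be the first quiet index of $I_j$. Then $y_j\ge x_{i_*-1}$, and (8) gives $|x_{i_*-1}-i_*|\le C\Lambda\sqrt{\rho(i_*)}\le Ci_*/\Lambda$. As $\psi(v)/v$ is decreasing,

$$\frac{\psi(y_j)}{y_j}\le\frac{C\Lambda^2\sqrt{\rho(i_*)}}{i_*}\le\frac C{\eta_j}.$$

Moreover, (8) and the exponential decay of $q_j$ in $z$ give $|Z_{r_j}|,|Z'_{r_j}|\le Cr_j/(\Lambda\eta_j)$. Since $y_j\le x_{r_j}$, we obtain $y'_j\le(1+C/\eta_j)x'_{r_j}$. The function $G_j(v)/v^{\eta_j}$ is nonincreasing, so (13) follows.

By (13) and Lemma 3, all the vectors $y'$ so constructed lie in a set of probability at most $C\mu_{X'}(A)$.

The relative positions $u$ of the quiet coordinates are independent of the nonquiet coordinates. For fixed $y_E$, let $H(y_E)$ be the measure of $\{(\zeta,u):R\in A\cap B\}$ under $f_0(\zeta)\,d\zeta$ times the law of $u$. Applying (12) to $X$ and to $X'$ gives

$$\mu_X(A\cap B)\le C\int_{\mathcal B(X)}H(y_E)\Phi(X,y_E)\,dy_E,\qquad H(y_E)\int_{\mathcal B(X')}\Phi(X',y'_E)\,dy'_E\le C\mu_{X'}(A).$$

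Consequently,

$$\mu_X(A\cap B)\,\ell_B(X')\le C\ell_B(X)\,\mu_{X'}(A).$$

Integrate over $X'\in\mathcal R$. Since $Q_B(\mathcal R)\ge1/2$ by (c), this proves (a).

**Step 5: proof of (d), for all $\sigma$.** Some coordinate interval of $B$ lies outside $I_j(\Lambda/2)$. We choose an index $i$ as follows.

If $\sigma\ge1$, take $i=r_j^+$. If $\sigma<1$, this coordinate is nonquiet because $q_j\ge D_j/\sqrt\rho$. If it is bulk, replace $j$ by its anchor, which by (7) changes $D_j(r_j^0)$ and $\rho(r_j^0)$ by factors of at most two. Then take $i=r_j^0$.

In all cases, $D:=D_j(i)\ge c(\sqrt{\Lambda\rho(i)}+\Lambda)$, and the event defining $Q_B$ forces $\theta(i)\ge\eta_j$. Under $Q_B$, therefore, $x_i$ is at least the rescaled pooled order statistic of rank $i+\eta_j$, whose mean is at least $i+D/2$. Under $\mathbb P$, the mean of $x_i$ is $i$.

Take $\mathcal S_B=\{x_i<i+D/4\}$. Bernstein's inequality bounds both $\mathbb P(\mathcal S_B^c)$ and $Q_B(\mathcal S_B)$ by $C\exp\{-cD^2/(\rho(i)+D)\}\le Ce^{-c\Lambda}$. ∎

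### A.5 Proof of Theorem 2

**Upper bound.** The event $\{p\le t\}$ is a union of two events $\{R_j\le c_j(t)\}$. Each has null probability at most $t$, and each $c_j$ is nondecreasing. By Lemma 1, the laws of $X$ given $R_j\le u$ decrease stochastically in $u$. Lemma 2 with $U=c_j(\tau)$ gives

$$\mathbb E\big[\mathbf 1\{R_j\le c_j(\tau)\}/\tau\big]\le1.$$

Adding the two terms and using (5) proves the bound.

**Lower bound.** Fix an integer $\kappa$ and let $\eta\to\infty$. Take $m=\eta^2$, $k=\kappa\eta$ and $n=km$, with ranks $1$ and $m+1-\eta$ in (1). For $v>0$ and $s=\lceil v\eta k\rceil$,

$$\{T\ge s\}=\{Y_{(\eta)}<X_{(r)}\}\cup\{Y_{(m)}<X_{(r')}\},$$

where $r=(\eta-1)k-s+1$ and $r'=n-k-s+1$. Write $\ell(v)=\mathbb P(T\ge s\mid X)/\mathbb P(T\ge s)$.

For $v\ge1$, the first event is empty, so $\ell(v)=X_{(r')}^m/\mathbb EX_{(r')}^m$. The variance of $m\log X_{(r')}$ tends to $v/\kappa$. As in Section A.2, $\log\ell(v)$ is asymptotically at least

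$$W(v/\kappa)-v/(2\kappa),$$

jointly over finitely many $v$, for a Brownian motion $W$.

Next take $v=3/4$. The second event has null probability $\prod_{i=r'}^ni/(i+m)=e^{-(3/4+o(1))\eta}$. The first has conditional probability $G(X_{(r)})$, where $G(y)=\mathbb P(\mathrm{Bin}(m,y)\ge\eta)$ and $r\sim\kappa\eta^2/4$.

Let $y_0=\exp\mathbb E\log X_{(r)}\sim1/(4\eta)$. For $y\sim y_0$, the ratios of successive binomial probabilities beyond $\eta$ are decreasing, and each tends to $1/4$. Therefore

$$\frac{yG'(y)}{G(y)}=\frac{\eta\,\mathbb P(\mathrm{Bin}(m,y)=\eta)}{G(y)}\sim\frac{3\eta}4,\qquad G(y_0)=e^{-(\log4-3/4+o(1))\eta}.$$

Since $\log4-3/4<3/4$, the second event has null probability $o(G(y_0))$.

The density of $\log Y_{(\eta)}$ is log-concave, so $\log G$ is concave in $\log y$. Its tangent at $y_0$ and (2) give $\mathbb EG(X_{(r)})\le G(y_0)e^{9/(8\kappa)+o(1)}$. Thus $\log\ell(3/4)$ is asymptotically at least $\xi-9/(8\kappa)$, where $\xi\sim\mathcal N(0,9/(4\kappa))$. The variable $\xi$ is independent of $W$, because $\operatorname{Cov}(\eta\log X_{(r)},m\log X_{(r')})=O(1/\eta)$.

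Put $L=\log(1/\alpha)$. By Lemma 4, the supremum of the FDR over these examples is at least $\mathbb P(\mathcal E_1\cup\mathcal E_2)$, for the independent events

$$\mathcal E_1=\Big\{\sup_{u\ge1/\kappa}\{W(u)-u/2\}>L\Big\},\qquad \mathcal E_2=\{\xi>L+9/(8\kappa)\}.$$

The reflection principle gives $\alpha-e^{-\kappa L^2/2}\le\mathbb P(\mathcal E_1)\le\alpha$. Hence, as $\kappa\to\infty$,

$$\mathbb P(\mathcal E_1\cup\mathcal E_2)\ge\alpha-e^{-\kappa L^2/2}+(1-\alpha)e^{-(2/9+o(1))\kappa L^2}.$$

Since $2/9<1/2$, the right side exceeds $\alpha$ for large $\kappa$. ∎
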